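# When does discrete Mumford–Shah regularization converge? A sharp condition on grid size and noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known convergence results for Mumford–Shah regularization of ill-posed problems rely on a priori constraints such as pointwise bounds. The finite difference functional used in computations often has no such constraint. We determine when its global minimizers form a regularization method, for linear operators, quadratic data and variation terms, deterministic noise of level $\delta$, and dyadic grids of $n^d$ pixels, $d\ge2$. Let $D_n(\delta^2)$ be the number of degrees of freedom of Tikhonov regularization with parameter $\delta^2$ on the same grid. For every bounded linear operator, all bounded images of finite energy can be recovered together with their edge sets only if $D_n(\delta^2)/n^{d-1}\to\infty$. For operators that smooth by exactly $s>0$ derivatives, this condition is also sufficient. In that class, arbitrarily fast grid refinement is admissible precisely for $s\le1/2$, the order of the planar Radon transform. At the threshold, for blur by Bessel kernels with $d/2<s\le d/2+1$, the deconvolution functionals $\Gamma$-converge to a Mumford–Shah denoising functional whose data term has the exponent $2d/(d+2s)<1$.

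Keywords: Mumford–Shah functional, inverse problem, regularization, discretization, $\Gamma$-convergence, deconvolution, computed tomography

## 1. Introduction

Deblurring and tomography ask for an image $u^\dagger$ given a noisy version $f$ of $Hu^\dagger$, where the operator $H$ has no bounded inverse. If the edges of the image are to be found along with its gray values, a natural approach is the Mumford–Shah problem

$$\min_{u,C}\ \gamma\operatorname{length}(C)+\alpha\int_{\Omega\setminus C}|\nabla u|^2\,dx+\|Hu-f\|^2. \tag{1}$$

The basic requirement on such a scheme is that, with suitable parameters, its solutions approach $u^\dagger$ as the noise level $\delta$ tends to zero.

The model goes back to Mumford and Shah [16], and its discrete form to Blake and Zisserman [3]. For denoising, the two are linked by $\Gamma$-convergence [5, 20]. For ill-posed problems, regularizing properties were established by Rondi [19], by Jiang, Maass and Page [14] and, in the piecewise constant case, by Ramlau and Ring [18]. These results need additional assumptions, typically a pointwise bound on all competitors. The reason is that the prior ignores the height of a jump, so that a tall thin spike is almost free. Without further assumptions, continuous problems of this type may have no minimizer [9, 10, 21].

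On a pixel grid, minimizers exist without any constraint, as shown by Fornasier and Ward [10] and by Hohm, Storath and Weinmann [13]. The latter authors also give an algorithm for the unconstrained discrete problem which applies whenever Tikhonov regularization does. The convergence theory above does not cover this problem. Nor can one take for granted that an edge preserving prior survives grid refinement, as Lassas and Siltanen [15] showed for Bayesian total variation.

Here we determine when the unconstrained discrete problem is a regularization method. The answer depends on

$$D_n(\tau)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\tau},$$

where the $\sigma_j$ are the singular values of $H$ on images of $n^d$ pixels. This is the number of degrees of freedom of Tikhonov regularization. Our condition is

$$D_n(\delta^2)/n^{d-1}\to\infty. \tag{2}$$

In the plane it says that the data must carry many more degrees of freedom than there are pixels in one row. For dyadic grids and deterministic noise, we prove three results on global minimizers.

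- Condition (2) is necessary for recovering all images with their edges, for every bounded linear operator and every parameter choice (theorem 2.3).
- It is sufficient if $\|Hu\|$ is equivalent to the Sobolev norm of some order $-s<0$ (theorem 2.7). No bound on the competitors is imposed.
- At the threshold, for Bessel kernels with $d/2<s\le d/2+1$, the blur disappears from the limit problem. It is replaced by a multiple of $\int|u-u^\dagger|^p$ with $p=2d/(d+2s)$ (theorem 2.8).

The mechanism is that isolated pixels with large values act as the nodes of a cubature rule for the data. Degrees of freedom and tails of singular values are known to govern cubature and sampling errors [2, 8], and we use a determinantal identity from column subset selection [7]. For sufficiency we construct test functions inside arbitrary pixel sets of given perimeter, using a covering argument in the spirit of the boxing inequality [12]. The limit theorem is related to the asymptotics of quantization [22], of optimally placed holes [4], and of perforated domains [6].

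Section 2 contains the results and their proofs. Section 3 works out the condition for deconvolution and tomography.

## 2. Regularizing properties of the discrete Mumford–Shah functional

After fixing the discretization (section 2.1), we approximate data by isolated pixels (section 2.2) and deduce necessity (section 2.3). Sections 2.4–2.6 prove sufficiency, and section 2.7 treats the threshold.

### 2.1. Discretization and notion of convergence

Let $\Omega=(0,1)^d$ with $d\ge2$, let $Y$ be a Hilbert space, and let $H:L^2(\Omega)\to Y$ be bounded and linear. Norms without index are those of $L^2$ or $Y$. Functions on $\Omega$ are extended by zero.

Throughout, $n$ is a power of two, $h=1/n$, and $V_n\subset L^2(\Omega)$ consists of the functions that are constant on the $n^d$ pixels. We fix a finite neighborhood system $\mathcal N\subset\mathbb Z^d\setminus\{0\}$ containing the standard basis vectors, and weights $\omega_a>0$ for $a\in\mathcal N$. A *bond* $e$ is a pair of pixels $x,x+a$ of the grid. We put $\omega_e=\omega_a$ and $\nabla_eu=u(x+a)-u(x)$. For $\alpha,\gamma>0$, the problem is

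$$\min_{u\in V_n}\ M_n(u)+\|Hu-f\|^2,\qquad M_n(u)=\sum_e\omega_e\min\big(\gamma h^{d-1},\ \alpha h^{d-2}|\nabla_eu|^2\big). \tag{3}$$

This is the functional of [13] with quadratic terms and with the mesh size made explicit. It has a minimizer, being the minimum of finitely many nonnegative quadratic functions.

A bond is *broken* if $\alpha|\nabla_eu|^2>\gamma h$, and *intact* otherwise. The *edge measure* $\Lambda_n(u)$ puts the mass $\omega_eh^{d-1}$ at the center of the first pixel of each broken bond. Its total mass is $L_n(u)$. Thus

$$M_n=\alpha B_n+\gamma L_n,\qquad B_n(u)=h^{d-2}\sum_{e\text{ intact}}\omega_e|\nabla_eu|^2 .$$

If $z$ has at most $m$ nonzero pixels, then, whatever their values,

$$M_n(u+z)\le M_n(u)+\gamma c_0\,m\,h^{d-1},\qquad c_0=2\sum_{a}\omega_a. \tag{4}$$

For $u\in GSBV^2(\Omega)$ with jump set $J_u$ and normal $\nu$, see [1], the continuous counterparts are

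$$B(u)=\sum_a\omega_a\int_\Omega|\nabla u\cdot a|^2dx,\qquad \Lambda(u)=\sum_a\omega_a|\nu\cdot a|\ \mathcal H^{d-1}\llcorner J_u ,$$

the total mass $L(u)$ of $\Lambda(u)$, and $M=\alpha B+\gamma L$. We set $M=\infty$ on all other measurable functions. The class of images is $\mathcal U=SBV^2(\Omega)\cap L^\infty(\Omega)$.

Consider a sequence of pairs $(\delta,n)$ with $0<\delta\to0$ and $n\to\infty$. We suppress its index. A rule that assigns $(\alpha,\gamma)$ to $(\delta,n,f)$ is *convergent* if, for all $u^\dagger\in\mathcal U$, all data with $\|f-Hu^\dagger\|\le\delta$, and all minimizers $u_n$ of (3),

$$u_n\to u^\dagger\text{ in measure},\qquad \Lambda_n(u_n)\to\Lambda(u^\dagger)\text{ weakly* on }\overline\Omega .$$

We need two facts that are essentially contained in [5, 11].

**Lemma 2.1.**

(i) *Let $u_n\to u$ in measure with $B_n(u_n)+L_n(u_n)$ bounded, where the parameters may vary with $n$. Then $u\in GSBV^2(\Omega)$ and $\liminf B_n(u_n)\ge B(u)$. Every weak\* limit of $\Lambda_n(u_n)$ dominates $\Lambda(u)$.*

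(ii) *Fix $\alpha,\gamma$, let $u\in\mathcal U$, and let $t_n\to\infty$. There are $v_n\in V_n$ with $\limsup M_n(v_n)\le M(u)$ and $\|v_n-u\|^2=O(t_nh)$.*

**Proof.** (i) Chambolle [5] proved that, for fixed parameters $\alpha',\gamma'$ and on every open cube in $\Omega$, the functionals $M_n$ $\Gamma$-converge in $L^1$ to $M$. Apply the lower bound to truncations of $u_n$. Their energy in a cube is at most $\alpha'B_n(u_n)$ plus $\gamma'$ times the $\Lambda_n(u_n)$-mass of the cube. Let either $\alpha'$ or $\gamma'$ tend to zero, and then remove the truncation.

(ii) For $y\in(0,1)^d$, give the pixel $x\in\{0,\dots,n-1\}^d$ the value $v^y(x)=u(hx+hy)$. The starting points of segments with displacement $ha$ that meet $J_u$ have measure at most $h\int_{J_u}|\nu\cdot a|\,d\mathcal H^{d-1}$. On almost every other segment, the squared increment of $u$ is at most $h^2$ times the mean of $|\nabla u\cdot a|^2$. Hence the mean of $M_n(v^y)$ over $y$ is at most $M(u)$. The mean of $\|v^y-u\|^2$ is at most $Ch\|u\|_\infty|Du|(\Omega)$. So some $y$ satisfies

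$$M_n(v^y)+\|v^y-u\|^2/(t_nh)\le M(u)+O(1/t_n).\qquad\square$$

### 2.2. Approximation of data by isolated pixels

The next lemma says that about $D_n(\tau)$ pixels fit any data as well as Tikhonov regularization does. The identities are known, see [7]. We include the short proof.

**Lemma 2.2.** *Let $f\in Y$, $\tau>0$, and $T=\min_{v\in V_n}\|Hv-f\|^2+\tau\|v\|^2$. There is a random image $z\in V_n$, supported on a random set $S$ of pixels, with*

$$\mathbb E\,\#S=D_n(\tau),\qquad \mathbb E\|Hz-f\|^2=T.$$

*In particular, some $z$ with at most $2D_n(\tau)$ nonzero pixels satisfies $\|Hz-f\|^2\le2T$.*

**Proof.** Let the columns of $A$ be the images under $\tau^{-1/2}H$ of the $L^2$-normalized pixel indicators, and let $A_S$ consist of the columns in $S$. Choose $S$ with probability proportional to $\det(A_S^*A_S)$, and let $z$ be a least squares solution supported on $S$. We have

$$\sum_St^{\#S}\det(A_S^*A_S)=\det(I+tA^*A).$$

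The logarithmic derivative at $t=1$ gives the first identity.

The product $\det(A_S^*A_S)\|Hz-f\|^2$ is the Gram determinant of $(A_S,f)$. Expansion in principal minors shows that the sum of these determinants is

$$\det\begin{pmatrix}I+A^*A&A^*f\\ (A^*f)^T&\|f\|^2\end{pmatrix}=\det(I+A^*A)\,\big(\|f\|^2-\langle A^*f,(I+A^*A)^{-1}A^*f\rangle\big).$$

The last factor equals $T$, which gives the second identity. Finally, a nonnegative random variable exceeds twice its mean with probability less than $1/2$. □

### 2.3. A necessary condition for arbitrary operators

**Theorem 2.3.** *Let $H$ be any bounded linear operator, and let $u^\dagger\in V_n$ with $\|u^\dagger\|\le1$.*

(i) *There are data with $\|f-Hu^\dagger\|\le\delta$ such that, for all $\alpha,\gamma$, every minimizer $u$ of (3) satisfies*

$$L_n(u)\le M_n(u)/\gamma\le4c_0\,D_n(\delta^2)/n^{d-1}.$$

(ii) *For all data with $\|f-Hu^\dagger\|\le\delta$ and all $0<\varepsilon\le1$, every minimizer satisfies*

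$$M_n(u)/\gamma\le\delta^2/\gamma+\varepsilon+c_0\,D_n(\gamma)/(\varepsilon n^{d-1}).$$

(iii) *If (2) fails, no parameter rule is convergent. For rules with $\alpha/\gamma$ bounded away from zero, even convergence in measure fails for some image.*

**Proof.** Note that $D_n(\varepsilon\tau)\le D_n(\tau)/\varepsilon$ for $\varepsilon\le1$.

(i) Apply lemma 2.2 to $Hu^\dagger$ with $\tau=\delta^2/2$. Since $T\le\tau$, we obtain $z$ with at most $4D_n(\delta^2)$ nonzero pixels and $\|Hz-Hu^\dagger\|\le\delta$. Take $f=Hz$. Then $M_n(u)\le M_n(z)$, and (4) applies.

(ii) Use the random image of lemma 2.2 with $\tau=\varepsilon\gamma$ as a competitor and take expectations. Here $T\le\delta^2+\tau$.

(iii) Along a subsequence, the bound in (i) is at most a constant $K$. Let $u^\dagger$ be a checkerboard with values $0,1$ on a fixed dyadic grid, so fine that $L(u^\dagger)>K$. For the data from (i) we have $L_n(u_n)\le K$, so the edge measures do not converge to $\Lambda(u^\dagger)$. If $\alpha/\gamma$ is bounded below, then $B_n(u_n)$ is bounded too. Convergence in measure would then contradict lemma 2.1(i). □

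Part (ii) shows that the loss of edges also occurs with exact data, as soon as $D_n(\gamma)=o(n^{d-1})$.

### 2.4. Finitely smoothing operators

Write $\|u\|_t^2=\int(1+|\xi|^2)^t|\hat u|^2d\xi$ for the Sobolev norms on $\mathbb R^d$. We say that $H$ is *smoothing of order* $s>0$ if

$$c\|u\|_{-s}\le\|Hu\|\le C\|u\|_{-s}\qquad\text{for all }u\in L^2(\Omega). \tag{5}$$

We assume this for the rest of section 2. We fix a power of two $k>s$ and put

$$\theta_n=\begin{cases}n^{1-2s},&s<d/2,\\ n^{1-d}\log n,&s=d/2,\\ n^{-2s(d-1)/d},&s>d/2,\end{cases}\qquad\qquad p=\min\Big(1,\frac{2d}{d+2s}\Big).$$

**Lemma 2.4.**

(i) *For fixed $t>0$ and large $n$, we have $D_n(t\theta_n)/n^{d-1}\asymp t^{-\min(1,\,d/2s)}$, with constants independent of $t$. Hence $D_n(\tau_n)/n^{d-1}$ tends to infinity if and only if $\tau_n/\theta_n\to0$, and to zero if and only if $\tau_n/\theta_n\to\infty$.*

(ii) *For $n\ge k$, $t\ge1$ and $w\in L^2(\Omega)$, there is $z\in V_n$ with at most $2D_n(t\theta_n)$ nonzero pixels and $\|H(z-w)\|^2\le Ct\theta_n\|w\|^2$.*

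**Proof.** Suppose that $w$ is orthogonal, on each dyadic cube of side $r$, to the polynomials of degree less than $k$ in each variable. The Bramble–Hilbert lemma and interpolation give

$$\|w\|_{-s}\le Cr^s\|w\|. \tag{6}$$

Conversely, testing $u\in V_m$ against one smooth bump per pixel gives $\|u\|_{-s}\ge cm^{-s}\|u\|$. By the min–max principle, $\sigma_j\asymp j^{-s/d}$ for $1\le j\le n^d$, uniformly in $n$. Therefore

$$D_n(\tau)\asymp\sum_{j\le n^d}\min(1,j^{-2s/d}/\tau).$$

For $\tau=t\theta_n$ and large $n$, this sum is of order $n^{d-2s}/\tau$, $(\log n)/\tau$ and $\tau^{-d/2s}$ in the three cases. Together with the monotonicity of $D_n$, this proves (i).

A polynomial of degree less than $k$ in each variable is determined by its pixel averages on a block of $k^d$ pixels. So there is $v\in V_n$ with the same moments of these degrees as $w$ on each dyadic block, and $\|v\|\le C\|w\|$ by scaling. By (6), $\|H(v-w)\|\le Ch^s\|w\|$. Since $h^{2s}\le\theta_n$, lemma 2.2 with $f=Hw$ and $\tau=t\theta_n$ gives (ii). □

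### 2.5. Stability without pointwise bounds

We next show that no arrangement of spikes, of whatever shapes and heights, can hide an error from the data below the level $\theta_n^{1/2}$. The test functions will be supported inside level sets of the error, so that they do not see the spikes outside.

We use two properties of Sobolev norms. First, let $r\le1$ run through dyadic scales, and suppose that $|\partial^\beta f_r|\le A_rr^{-|\beta|}$ for $|\beta|\le k$. Then

$$\Big\|\sum_rf_r\Big\|_s^2\le C\sum_rA_r^2\,r^{-2s}\,|\operatorname{supp}f_r|. \tag{7}$$

This follows from the Cauchy–Schwarz inequality on the Fourier side, because $\sum_r(rt)^{2s}/(1+(rt)^{2k})$ is bounded in $t>0$.

Second, let the smooth functions $\varphi_i$ be supported in pixel sets with disjoint interiors. In the Gagliardo seminorm of a derivative of $\sum c_i\varphi_i$, at most two terms contribute at each pair of points. Hence $\|\sum c_i\varphi_i\|_s^2\le C\sum c_i^2\|\varphi_i\|_s^2$, and by duality

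$$\sum_i\langle w,\varphi_i\rangle^2/\|\varphi_i\|_s^2\le C\|w\|_{-s}^2. \tag{8}$$

**Lemma 2.5.** *Let $s\ge1/2$, and let $G$ be a nonempty union of pixels with perimeter $P$ in $\mathbb R^d$. There is a smooth function $\varphi$ with $0\le\varphi\le1_G$, $\int\varphi\ge|G|/2$ and*

$$\|\varphi\|_s^2\le\begin{cases}CP/\theta_n,&s<d/2,\\ C'/\theta_n,&s=d/2,\\ C\,|G|\,(P/|G|)^{2s/d}/\theta_n,&s>d/2.\end{cases}$$

*Here $C$ depends only on $s$ and $d$. The case $s=d/2$ holds for $n\ge n_0$, where $C'$ and $n_0$ also depend on an upper bound for $P$ and a lower bound for $|G|$.*

**Proof.** For a set $U$, let $\eta_{U,r}$ be a smooth function with values in $[0,1]$ which equals one on $U$, vanishes at distance $r$ or more from $U$, and satisfies $|\partial^\beta\eta_{U,r}|\le Cr^{-|\beta|}$. Note that $2|G|\le P\le2d|G|/h$.

*The case $s>d/2$.* The boundary of $G$ consists of $Pn^{d-1}$ pixel faces. Put $t=(|G|/(Pn^{d-1}))^{1/d}\ge ch$ and $r=\varepsilon t$. The $r$-neighborhood of the boundary has volume at most

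$$CPn^{d-1}\,r(r+h)^{d-1}\le C\varepsilon|G|.$$

For a small fixed $\varepsilon$, the function $\varphi=1-\eta_{G^c,r}$ thus has integral at least $|G|/2$. It satisfies $\|\varphi\|_s^2\le C|G|r^{-2s}$, which is the claim.

*The case $s<d/2$.* Let $\rho$ be the largest dyadic number not exceeding $\varepsilon|G|/P$, so that $\rho\ge c\varepsilon h$. Call a dyadic cube $Q\subset\mathbb R^d$ of side at most $\rho$ *heavy* if $|Q\setminus G|\ge2^{-d-1}|Q|$. The maximal heavy cubes cover $G^c$. Let $U_r$ be the union of those of side $r$, and let $m_r$ be their number.

If $r<\rho$, the parent of such a cube is not heavy. So $G^c$ fills a fraction between $2^{-d-1}$ and $1/2$ of the cube. In particular $r>h$. The relative isoperimetric inequality in these disjoint cubes gives

$$\sum_{r<\rho}m_r\,r^{d-1}\le CP. \tag{9}$$

Define $\varphi=\prod_{r\le\rho}(1-\eta_{U_r,r})$. It vanishes on $G^c$, and it equals one outside the tripled cubes $3Q$. Those with $r<\rho$ have total volume at most $C\rho P$ by (9). For $r=\rho$, the relative isoperimetric inequality gives $|3Q\cap G|\le C\rho\operatorname{Per}(G;3Q)$, and these terms also sum to at most $C\rho P$. We fix $\varepsilon$ so small that $\int\varphi\ge\frac34|G|$.

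Now write

$$\varphi=(1-\eta_{U_\rho,\rho})-\sum_{r<\rho}\eta_{U_r,r}\prod_{r'>r}(1-\eta_{U_{r'},r'}).$$

The first term is supported on cubes of side $\rho$ that are not heavy, whose total volume is at most $2|G|$. The term of index $r$ has a support of volume at most $Cm_rr^d$. Its derivatives are $O(r^{-|\beta|})$ because $\sum_{r'\ge r}1/r'\le2/r$. By (7), (9) and $s\ge1/2$,

$$\|\varphi\|_s^2\le C|G|\rho^{-2s}+C\sum_{r<\rho}m_rr^{d-2s}\le CPh^{1-2s}.$$

*The case $s=d/2$.* We use the same cubes, and now $\rho$ is bounded below. Let $I$ be the set of dyadic numbers between $h^{1-1/(3d)}$ and $h^{1-2/(3d)}$, so that $\#I\asymp\log n$. Put $r_0=\min I$. Let $\varphi_1$ be the above product restricted to $r>r_0$. As before,

$$\|\varphi_1\|_s^2\le C'r_0^{1-d}=o(1/\theta_n).$$

By (9), there are at most $CPn^{d-1}$ maximal heavy cubes of side at most $r_0$. Let $U$ be their union, and put $\eta=(\#I)^{-1}\sum_{r\in I}\eta_{U,r}$. Then $\eta=1$ on $U$, and its support has volume $O(h^{1/3})$. By (7), $\|\eta\|_s^2\le C'n^{d-1}/\log n$. The function $\varphi=\varphi_1(1-\eta)$ has the required properties, by the product estimate $\|\varphi_1\eta\|_s\le C(\|\varphi_1\|_s+\|\eta\|_s)$ for functions bounded by one. □

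**Theorem 2.6.** *Let $u^\dagger\in\mathcal U$, and let $u_n\in V_n$ be such that $B_n(u_n)+L_n(u_n)$ is bounded. Put*

$$\varepsilon_n=\|u_n-u^\dagger\|_{-s}\big/\min(1,\theta_n)^{1/2}.$$

*If $\varepsilon_n\to0$, then $u_n\to u^\dagger$ in measure and, for $s\ne d/2$, in $L^p$. If $s\neq d/2$ and $\varepsilon_n$ is bounded, then $u_n$ is bounded in $L^p$.*

**Proof.** The case $s<1/2$ follows from the case $s=1/2$, so let $s\ge1/2$. By lemma 2.1(ii), there are $v_n$ of bounded energy such that $y=v_n-u^\dagger\to0$ in $L^2$. Put $w=u_n-v_n$.

Only $O(n^{d-1})$ bonds are broken for $u_n$ or for $v_n$. By the Cauchy–Schwarz inequality, the remaining bonds satisfy $\sum|\nabla_ew|\le Cn^{d-1}$. Fix $t\in(0,1]$. By averaging, there are levels $t_j\in(2^jt,2^{j+1}t)$, $j\ge0$, such that $w$ crosses $t_j$ or $-t_j$ on at most $Cn^{d-1}/(2^jt)$ of the remaining bonds.

Suppose first that $s=d/2$. The set $G=\{w>t_0\}$ has perimeter at most $C/t$. If $|G|$ stayed bounded below along a subsequence, lemma 2.5 would give

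$$t|G|/2\le\langle w,\varphi\rangle\le C'\varepsilon_n+\|y\|\to0,$$

a contradiction. The same applies to $-w$. As $t$ is arbitrary, $w\to0$ in measure.

Now let $s\ne d/2$. Enumerate the nonempty sets $\{t_j<\pm w\le t_{j+1}\}$ as $G_i$, with lower levels $b_i$ and perimeters $P_i$. On $G_i$, the function $w$ has constant sign and $b_i<|w|\le4b_i$. A pixel face borders at most two of the sets, so $\sum P_i\le C/t$.

The sets with $\int_{G_i}|y|\ge b_i|G_i|/4$ contribute at most $16\|y\|$ to $\int|w|$, and hence at most $(16\|y\|)^p$ to $\int|w|^p$. For each other set, the function $\varphi_i$ of lemma 2.5 satisfies $|\langle u_n-u^\dagger,\varphi_i\rangle|\ge b_i|G_i|/4$. Both relevant cases of that lemma can be written as

$$\|\varphi_i\|_s^2\le C|G_i|^{2-2/p}P_i^{2/p-1}/\theta_n .$$

So (8) yields, with the sum taken over these sets,

$$\sum_ib_i^2\,|G_i|^{2/p}P_i^{1-2/p}\le C\varepsilon_n^2 .$$

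By Hölder's inequality, $\sum b_i^p|G_i|\le C\varepsilon_n^p(\sum P_i)^{1-p/2}$. Altogether,

$$\int_\Omega|w|^p\le(2t)^p+C\|y\|^p+Ct^{p/2-1}\varepsilon_n^p .$$

Letting $n\to\infty$ and then $t\to0$ proves convergence. The choice $t=1$ proves boundedness. □

### 2.6. Convergence

Fix $\alpha_0,\gamma_0>0$, and denote by $M_n^0$ and $M^0$ the functionals with these parameters.

**Theorem 2.7.** *Let $H$ be smoothing of order $s>0$, and let $\delta\to0$ and $n\to\infty$. The following are equivalent.*

(a) *There is a convergent parameter rule.*

(b) *$D_n(\delta^2)/n^{d-1}\to\infty$.*

(c) *$\delta^2/\theta_n\to0$.*

*In that case, $(\alpha,\gamma)=\lambda(\alpha_0,\gamma_0)$ is convergent whenever*

$$\frac{\delta^2+h\theta_n}{\lambda}\to0\qquad\text{and}\qquad\frac{\lambda}{\min(1,\theta_n)}\to0. \tag{10}$$

*For this rule and $s\ne d/2$, the minimizers also converge in $L^p$.*

**Proof.** Theorem 2.3 shows that (a) implies (b). Lemma 2.4(i) shows that (b) and (c) are equivalent. Since $h\theta_n\to0$, condition (c) allows a choice of $\lambda$ with (10). It remains to prove that such a choice is convergent.

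Choose $t_n\to\infty$ with $t_n^2h\theta_n=o(\lambda)$, and let $v_n$ be the approximation of $u^\dagger$ from lemma 2.1(ii). Its data misfit may be too large, so we correct it by isolated pixels. Lemma 2.4, applied with $w=u^\dagger-v_n$ and $t=t_n$, gives $z_n$ with $o(n^{d-1})$ nonzero pixels and

$$\|H(v_n+z_n-u^\dagger)\|^2\le Ct_n^2h\theta_n=o(\lambda).$$

Comparing a minimizer $u_n$ with $v_n+z_n$ and using (4), we get

$$M_n^0(u_n)+\|Hu_n-f\|^2/\lambda\le M^0(u^\dagger)+o(1). \tag{11}$$

Thus the energies are bounded and $\|u_n-u^\dagger\|_{-s}^2=O(\lambda)$. Theorem 2.6 gives the convergence of $u_n$.

By lemma 2.1(i), every weak\* limit of the edge measures dominates $\Lambda(u^\dagger)$, and $\liminf B_n(u_n)\ge B(u^\dagger)$. By (11), the total mass of such a limit is then at most $L(u^\dagger)$. So it equals $\Lambda(u^\dagger)$. □

### 2.7. The limit problem at the threshold

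We now take $\lambda=\theta_n$, where edges and isolated pixels compete on equal terms. Let $s>d/2$, and put

$$q_\mu(\varphi)=\int(\mu^2+|\xi|^2)^s|\hat\varphi|^2d\xi,\qquad q_\mu^*(w)=\int(\mu^2+|\xi|^2)^{-s}|\hat w|^2d\xi .$$

For $\mu>0$ we have $q_\mu^*(w)=\sup_\varphi\,2\langle w,\varphi\rangle-q_\mu(\varphi)$. For an open cube $Q_R$ of side $R$, a finite set $X$ and $b\in\mathbb R$, define

$$E_{R,\mu}(b,X)=\sup\Big\{2b\int\varphi-q_\mu(\varphi):\ \varphi\in C_c^\infty(Q_R\setminus X)\Big\},$$

$$\kappa=\sup_{\mu>0}\ \liminf_{R\to\infty}\ R^{-d}\inf_X\big(E_{R,\mu}(1,X)+\#X\big).$$

The constant $\kappa$ depends only on $s$ and $d$.

**Theorem 2.8.** *Let $d/2<s\le d/2+1$ and $\|Hu\|=\|u\|_{-s}$. Let $u^\dagger\in\mathcal U$, $\|f-Hu^\dagger\|^2=o(\theta_n)$ and $(\alpha,\gamma)=\theta_n(\alpha_0,\gamma_0)$. Then $0<\kappa<\infty$, and the functionals (3), divided by $\theta_n$, $\Gamma$-converge with respect to convergence in measure to*

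$$F(u)=M^0(u)+\kappa\,(\gamma_0c_0)^{1-p/2}\int_\Omega|u-u^\dagger|^p\,dx,\qquad p=\frac{2d}{d+2s}.$$

*Every sequence of minimizers has a subsequence that converges in measure to a minimizer of $F$.*

**Proof.** The noise changes the square root of the rescaled data term by $o(1)$, uniformly in $u$. So we may assume that $f=Hu^\dagger$. Write $F_n$ for the rescaled functionals.

*Step 1: scaling and localization.* Put $\ell=h^{(d-1)/d}$, so that $\theta_n=\ell^{2s}$ and $h^{d-1}=\ell^d$. With $\tilde w(x)=w(\ell x)$, we have

$$\|w\|_{-s}^2/\theta_n=\ell^d\,q_\ell^*(\tilde w). \tag{12}$$

In the dilated picture, the pixels have side $h/\ell\to0$. Let $c=\gamma_0c_0$ and

$$g_{R,\mu}(b)=R^{-d}\inf_X\big(E_{R,\mu}(b,X)+c\,\#X\big).$$

Since $E_{R,\mu}(b,X)=b^2E_{R,\mu}(1,X)$, this function is concave in $b^2$. It satisfies $0\le g_{R,\mu}(b)\le\mu^{-2s}b^2$, so it is continuous. It increases as $\mu$ decreases. The substitution $\varphi(x)=bt^{2s}\psi(x/t)$ with $b^2t^{2s+d}=c$ shows that

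$$g(b):=\sup_\mu\liminf_{R\to\infty}g_{R,\mu}(b)=\kappa\,c^{1-p/2}|b|^p .$$

If $\#X<\lfloor R\rfloor^d/2$, then half of the unit subcubes of $Q_R$ are free of $X$. Placing a small bump in each of them bounds $E_{R,1}(1,X)$ below by a positive multiple of $R^d$. Hence $\kappa>0$.

Let $\chi_i$ be smooth functions with disjoint supports and values in $[0,1]$, whose derivatives of orders $1$ to $k$ are bounded by $C/W$. Given $\mu,\varepsilon>0$, for large $W$ we have

$$\sum_iq_\mu(\chi_i\varphi)\le(1+\varepsilon)q_\mu(\varphi),\qquad q_\mu\Big(\sum_i\chi_i\varphi_i\Big)\le(1+\varepsilon)\sum_iq_\mu(\varphi_i). \tag{13}$$

For the exponents $0$ and $k$ in place of $s$, this follows from the Leibniz rule. Interpolation gives the exponent $s$. If the derivatives are merely bounded, the same holds with a constant in place of $1+\varepsilon$.

*Step 2: lower bound.* Let $u_n\to u$ in measure with $F_n(u_n)$ bounded. Pass to a subsequence that attains the lower limit, along which the data terms converge to a number $\Delta$ and the edge measures converge to a measure $\Lambda^*$. Put $w=u^\dagger-u$ and $w_n=u^\dagger-u_n$. We claim that

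$$\Delta+\gamma_0\Lambda^*(\overline O)\ge\int_Og(w)\qquad\text{for every open }O\Subset\Omega. \tag{14}$$

This suffices. Indeed, let $O$ exhaust the complement of a compact subset of $J_u$ that carries almost all of $\Lambda(u)$. Lemma 2.1(i) then gives $\liminf F_n(u_n)\ge F(u)$.

To prove (14), fix $\mu$, $\varepsilon$, a corresponding $W$, and numbers $R,A>0$. Tile the dilated space with cells of side $R+W$, and retain those contained in $O/\ell$. Let $Q_i$ be their concentric cubes of side $R$, and let $b_i$ be a median of $\tilde w$ on the $i$th cell. On the original scale, the step function $\bar w_n$ with the values $b_i$ tends to $w$ in measure on $O$. Choose $T_n\to\infty$ so slowly that

$$\min(|w_n-\bar w_n|,3T_n)\to0\quad\text{in }L^2(O). \tag{15}$$

By averaging, there is $T\in(T_n,2T_n)$ such that only $o(n^{d-1})$ intact bonds have exactly one end in $Z_n=\{|u_n|>T\}$. Moreover, $|Z_n|\to0$. Let $m_i$ be the total weight of the bonds inside the $i$th cell that have exactly one end in $Z_n$. Then

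$$\limsup\ \ell^d\sum_im_i\le\Lambda^*(\overline O).$$

Discard the cells with $|b_i|>A$. Also discard those in which more than half of the pixels belong to $Z_n$; their total volume on the original scale tends to zero. For each remaining cell we construct $\varphi_i\in C_c^\infty(Q_i)$, vanishing on the dilated set $Z_n$, such that

$$2b_i\int\varphi_i-q_\mu(\varphi_i)+\gamma_0m_i\ge R^dg_{R,\mu}(b_i)-o(1) \tag{16}$$

uniformly in $i$.

If $\gamma_0m_i\ge R^d\mu^{-2s}A^2$, take $\varphi_i=0$. Otherwise $m_i$ is bounded. By the relative isoperimetric inequality, the cell then contains a bounded number of pixels of $Z_n$. Group them into clusters connected by bonds. A cluster that meets $Q_i$ has diameter $O(h/\ell)$. For each $a\in\mathcal N$, at least two bonds of direction $a$ leave it, so it contributes at least $c_0$ to $m_i$. Choosing one point in each such cluster gives a set $X_i$ with $c\,\#X_i\le\gamma_0m_i$.

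Suppose that (16) failed by a fixed amount along a sequence of such cells. After translation and passage to a subsequence, $b_i\to b$, and $X_i$ converges to a set $X$ with $\#X\le\#X_i$. A nearly optimal function for $E_{R,\mu}(b,X)$ vanishes near $X$, and hence on the clusters for large $n$. Since $g_{R,\mu}$ is continuous, this is a contradiction. So (16) holds.

Replacing $\varphi_i$ by zero if necessary, we may assume that $q_\mu(\varphi_i)\le2b_i\int\varphi_i$. Then the $\varphi_i$ are bounded in $L^2$. On their supports we have $|\tilde w_n-b_i|\le3T_n$ for large $n$, so (15) gives $\ell^d\sum|\langle\tilde w_n-b_i,\varphi_i\rangle|\to0$.

We now test with $(1+\varepsilon)^{-1}\sum\varphi_i$. Using (13) with $\chi_i=1$ on $Q_i$, and $q^*_\ell\ge q_\mu^*$ for $\ell\le\mu$, we obtain

$$(1+\varepsilon)\,\ell^dq_\ell^*(\tilde w_n)\ge\ell^d\sum_i\Big(2b_i\int\varphi_i-q_\mu(\varphi_i)\Big)-o(1).$$

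With (12), (16) and Fatou's lemma, this yields

$$(1+\varepsilon)\Delta+\gamma_0\Lambda^*(\overline O)\ge\Big(\frac R{R+W}\Big)^d\int_{O\cap\{|w|<A\}}g_{R,\mu}(w).$$

Let $A\to\infty$, $R\to\infty$, $\varepsilon\to0$ and $\mu\to0$, in this order. This proves (14).

It also follows that $\kappa<\infty$. Indeed, for $u^\dagger=1$, lemma 2.4 with $t=1$ gives a sequence with bounded $F_n$ that tends to zero in measure.

*Step 3: two tools for the upper bound.* Let $X\subset Q_R$ be finite. Restrict the functional $\varphi\mapsto b\int\varphi$ to $C_c^\infty(Q_R\setminus X)$, and extend it with the same norm to the $q_\mu$-closure of $C_c^\infty(Q_R)$. The extension differs from $b$ by a distribution $\pi$ of Sobolev order $-s$ supported on $X$. Since $s\le d/2+1$, this distribution is a combination of Dirac masses. Thus

$$2\langle b-\pi,\varphi\rangle-q_\mu(\varphi)\le E_{R,\mu}(b,X)\qquad\text{for all }\varphi\in C_c^\infty(Q_R). \tag{17}$$

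Next, given $\varepsilon>0$, for all small $\mu$ there is $K\in C_c^\infty(\mathbb R^d)$ such that, for all $r\in L^2(\mathbb R^d)$,

$$q_0^*(r-K*r)\le(1+\varepsilon)\,q_\mu^*(r),\qquad\|K*r\|^2\le\varepsilon^2q_\mu^*(r). \tag{18}$$

To see this, take a compactly supported mollifier whose Fourier multiplier $m$ has values in $[0,1]$. Let $K$ have the multiplier $m_K(\xi)=1-(1-m(\xi/\sqrt\mu))^k$. Then $m_K^2(\mu^2+|\xi|^2)^s\le C\mu^s$. Furthermore, the quantity $(1-m_K)^2|\xi|^{-2s}(\mu^2+|\xi|^2)^s$ is at most $(1+\sqrt\mu)^s$ for $|\xi|\ge\mu^{3/4}$, and at most $C\mu^{s/2}$ otherwise.

*Step 4: upper bound.* Truncation at a level above $\|u^\dagger\|_\infty$ does not increase $F$, and the upper $\Gamma$-limit is lower semicontinuous. So we may assume that $u\in\mathcal U$. Put $w=u^\dagger-u$ and fix $\varepsilon\in(0,1)$.

Choose a step function $w'$ on finitely many cubes compactly contained in $\Omega$, with $\|w-w'\|\le\varepsilon$ and $\int g(w')\le\int g(w)+\varepsilon$. Choose $\mu$ for (18), and then $W$ for (13). For each value $b$ of $w'$, there are arbitrarily large $R$ and sets $X\subset Q_R$ with

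$$E_{R,\mu}(b,X)+c\,\#X\le R^d(g(b)+\varepsilon).$$

Fill the corresponding dilated cube with disjoint translates $Q_i$ of $Q_R$. Denote the associated objects by $b_i$, $X_i$, $\pi_i$ and $E_i$. Then

$$\ell^d\sum_i(E_i+c\,\#X_i)\le\int_\Omega g(w)+2\varepsilon. \tag{19}$$

Take cutoffs $\chi_i\in C_c^\infty(Q_i)$ as in (13), equal to one at distance $W$ or more from $\partial Q_i$. Define $w''$ by $\tilde w''=\sum b_i\chi_i$. We fix the numbers $R$ so large that $\|w''-w'\|\le\varepsilon$ for large $n$. Applying (17) to $\chi_i\varphi$, summing, and using (13) gives

$$q_\mu^*\Big(\tilde w''-\sum_i\chi_i\pi_i\Big)\le(1+\varepsilon)\sum_iE_i .$$

Replace each atom of $\sum\chi_i\pi_i$ by the same mass spread over a pixel containing it. This defines $z_n\in V_n$ with at most $\sum\#X_i$ nonzero pixels. Since $s>d/2$ and there are finitely many types of cubes, the error in each cube tends to zero in $q_\mu^*$, uniformly in $i$. Up to a constant, $q_\mu^*$ of the total error is at most the sum of these contributions. This follows by duality from the first inequality of (13), with fixed cutoffs equal to one near $X_i$. Therefore $r=w''-z_n$ satisfies

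$$\ell^dq_\mu^*(\tilde r)\le(1+\varepsilon)\,\ell^d\sum_iE_i+o(1).$$

Split $r=r_1+r_2$ with $\tilde r_2=K*\tilde r$. Both parts are supported in $\Omega$ for large $n$. By (12), (18), (19) and $q_\ell^*\le q_0^*$,

$$\|r_1\|_{-s}^2/\theta_n\le(1+\varepsilon)^2\ell^d\sum_iE_i+o(1),\qquad\|r_2\|\le C\varepsilon,$$

with $C$ independent of $\varepsilon$.

Let $v_n\to u$ in $L^2$ be given by lemma 2.1(ii). Then $u^\dagger-v_n-z_n=r_1+y_n$, where

$$y_n=(u-v_n)+(w-w'')+r_2$$

has norm at most $C\varepsilon$ for large $n$. Lemma 2.4 with $t=1/\varepsilon$ provides $z_n'$ with at most $C\varepsilon^{d/2s}n^{d-1}$ nonzero pixels and $\|z'_n-y_n\|_{-s}^2\le C\varepsilon\theta_n$.

The images $u_n=v_n+z_n+z_n'$ tend to $u$ in measure, because the added pixels have total volume $O(h)$. By (4), (19) and the last estimates,

$$\limsup F_n(u_n)\le F(u)+C\big(\varepsilon^{1/2}+\varepsilon^{d/2s}\big).$$

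As $\varepsilon$ is arbitrary, the upper bound follows.

*Step 5: compactness.* Along a sequence of minimizers, $F_n$ is bounded. Hence $\arctan u_n$ is bounded in $BV(\Omega)$, and a subsequence of $u_n$ converges almost everywhere in $[-\infty,\infty]$. By theorem 2.6, the sequence is bounded in $L^p$, so the limit is finite almost everywhere. By $\Gamma$-convergence, it minimizes $F$. □

The limit problem removes small objects. If $u^\dagger$ is the indicator of a ball of radius $r$, then $F(u^\dagger)$ is of order $r^{d-1}$, whereas $F(0)$ is of order $r^d$.

## 3. Applications

### 3.1. Deconvolution

Convolution with the Bessel kernel, whose Fourier multiplier is $(1+|\xi|^2)^{-s/2}$, satisfies $\|Hu\|=\|u\|_{-s}$ with $Y=L^2(\mathbb R^d)$. In the plane, theorem 2.7 reads as follows.

| Order of smoothing | A convergent parameter rule exists exactly when |
|---|---|
| $0<s\le1/2$ | always |
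| $1/2<s<1$ | $n=o(\delta^{-2/(2s-1)})$ |
| $s=1$ | $n/\log n=o(\delta^{-2})$ |
| $s>1$ | $n=o(\delta^{-2/s})$ |

The kernel $e^{-|x|}$ has $s=3$, so the condition is $n=o(\delta^{-2/3})$. The inverse source problem for $1-\Delta$ has $s=2$, so the condition is $n\delta\to0$. Theorem 2.8 applies to the latter with $p=2/3$.

For Gaussian blur, the kernel of $H^*H$ is entire. Polynomial approximation on $\Omega$ gives $\sigma_j^2\le C\exp(-cj^{1/d})$, and thus $D_n(\delta^2)\le C\log^d(1/\delta)$ for small $\delta$. By theorem 2.3, convergence in the plane requires $n=o(\log^2(1/\delta))$.

One may also refine the grid while keeping $f$, $\alpha$ and $\gamma$ fixed. For Gaussian blur, and for every operator of order $s>1/2$, we have $D_n(\tau)=o(n^{d-1})$ for each $\tau>0$. By lemma 2.2 and (4), the minimum in (3) then tends to the squared distance of $f$ from the range of $H$. Consequently $M_n(u_n)\to0$: the total length of the reconstructed edges vanishes, whatever the data.

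### 3.2. Reconstruction from Radon data

For complete data in $L^2$, the x-ray transform satisfies (5) with $s=1/2$, and the Radon transform satisfies it with $s=(d-1)/2$ [17, theorem II.5.1].

For the x-ray transform, and hence for the planar Radon transform, we have $\theta_n=1$. Thus $\lambda\to0$ and $(\delta^2+h)/\lambda\to0$ imply $L^1$ convergence of the minimizers and convergence of their edge measures. Neither a pointwise constraint nor a restriction on the speed of refinement is needed, and no higher order of smoothing has this property. For plane integrals in three dimensions we have $s=1$, and a convergent rule exists exactly when $n\delta^2\to0$.

## 4. Conclusion and outlook

The unconstrained discrete Mumford–Shah functional can recover all images with their edges only if the degrees of freedom of the data grow faster than $n^{d-1}$. For finitely smoothing operators, this is the only obstruction. For a range of Bessel kernels, we have also identified the variational problem that governs the transition.

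We have not proved that (2) is sufficient for severely ill-posed problems such as Gaussian deblurring. The exact limit at the threshold for other orders $s$, and the corresponding condition for white noise, are not determined here either. Finally, the results concern global minimizers. It would be of interest to know how far the splitting method of [13] follows them on grids that violate (2).
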